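# A Short Proof of the Coherent Information Formula for the Decohered Toric Code, and Its Threshold from the Mean Domain-Wall Free Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee expressed the coherent information of the toric code under bit and phase flips through partition functions of the random-bond Ising model (RBIM), and deduced its three plateaus from assumptions on domain walls in typical samples. We give a short proof of the formula, and of the plateaus under the same assumptions. Every Pauli error maps the encoded Bell state to a common eigenvector of the two density matrices involved, so neither matrix has to be diagonalized. We then remove the assumption on the ordered phase, which had only numerical support. A finite-size inequality shows unconditionally that the error threshold is the point $p_c$ beyond which the mean domain-wall free energies no longer all diverge. Complete loss of information above $p_c$ still requires, as in Lee's work, that the domain-wall cost vanish there.

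---

***Introduction.***— A quantum memory is useful only while some decoder can undo the noise acting on it. The coherent information $I_c$ tests this without reference to any particular decoder [1]. For the toric code, Dennis et al. [2] related decoding to the RBIM on the Nishimori line [3], and replica calculations pointed to the same model for $I_c$ [4].

Lee [5] made this connection exact. The main result of that work has two parts: a finite-size formula for $I_c$, and the limits $2\log2$, $0$ and $-2\log2$ in the different phases. The formula is obtained by two explicit diagonalizations. The limits assume that domain walls are costly in most samples below the critical error rate, and free in most samples above it. The first assumption is supported there by zero-temperature numerics.

The shortest derivations of the formula that we know follow DiVincenzo, Shor and Smolin [6]; see also Refs. [7–9]. They decompose the Hilbert space by syndrome and logical class, find two spectra with their multiplicities, and subtract the entropies. As for the threshold, successful decoding is known to force the *mean* domain-wall free energy to diverge [7, 10]. The converse is left open in Ref. [10] and, for general codes, in Ref. [7]. Related comparisons appear in Ref. [11].

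In this work we first reprove both parts of Lee's result, in Eqs. (3)–(9). The mechanism is the coset structure of Ref. [6] together with the Ising mapping of Ref. [2]. The saving is that we need no basis, representative strings or multiplicities, and compute neither entropy. The limits then follow by bounded convergence.

We next replace the numerical input by an inequality, Eq. (13), which we believe is new. It uses reverse hypercontractivity [12, 13], in the spirit of the smoothing method of Liu, van Handel and Verdú [14]. The case we need is proved in the Supplementary Material.

***Model.***— Place qubits on the $2N$ edges of an $L\times L$ periodic square lattice, $N=L^2$. The stabilizers are generated by $A_v=\prod_{e\ni v}Z_e$ and $B_f=\prod_{e\in f}X_e$. Their group average $\Pi$ is the rank-four projector onto the code space. Counting Pauli operators up to phase, let $\mathcal S$ be the stabilizer group and $\mathcal N$ the group of Pauli operators commuting with every stabilizer.

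Let $|\Psi\rangle$ maximally entangle the code space of the system $Q$ with a reference $R$, so that its marginal on $Q$ is $\Pi/4$. The noise applies a Pauli operator $F$ to $Q$ with probability $P(F)$, giving

$$
\rho_{RQ}=\sum_F P(F)\,F|\Psi\rangle\langle\Psi|F^\dagger,\qquad
\rho_Q=\frac14\sum_F P(F)\,F\Pi F^\dagger . \tag{1}
$$

The coherent information is

$$
I_c=S(\rho_Q)-S(\rho_{RQ})=\operatorname{tr}\big[\rho_{RQ}(\log\rho_{RQ}-\log\rho_Q)\big]. \tag{2}
$$

Operators on $Q$ act as the identity on $R$, and logarithms are taken on supports.

***Eigenvectors.***— For every Pauli operator $G$,

$$
\Pi\,G|\Psi\rangle=\mathbf 1_{G\in\mathcal N}\;G|\Psi\rangle,\qquad
|\Psi\rangle\langle\Psi|G|\Psi\rangle=\mathbf 1_{G\in\mathcal S}\;G|\Psi\rangle . \tag{3}
$$

The first identity holds because $G|\Psi\rangle$ is a joint eigenvector of the stabilizers, with all eigenvalues $+1$ exactly when $G\in\mathcal N$. The second is clear for $G\in\mathcal S$. Otherwise $\langle\Psi|G|\Psi\rangle=\operatorname{tr}(G\Pi)/4=0$, since distinct Pauli operators are trace-orthogonal.

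Apply the two operators in Eq. (1) to $E|\Psi\rangle$, where $E$ is a Pauli operator, and use Eq. (3) with $G=F^\dagger E$:

$$
\rho_{RQ}\,E|\Psi\rangle=P(E\mathcal S)\,E|\Psi\rangle,\qquad
\rho_Q\,E|\Psi\rangle=\tfrac14P(E\mathcal N)\,E|\Psi\rangle . \tag{4}
$$

Since $\rho_{RQ}$ is the mixture of these very vectors with weights $P(E)$, Eq. (2) becomes

$$
I_c=2\log2+\sum_E P(E)\log\frac{P(E\mathcal S)}{P(E\mathcal N)} . \tag{5}
$$

This holds for every distribution $P$, and it is all the quantum mechanics we need.

***Coherent Information.***— Now let $X$ and $Z$ errors occur independently on each edge, at rates $p_x,p_z\in(0,1)$. Consider the $Z$ part of the error, write $p=p_z$, and set $J_e=-1$ on its support and $J_e=+1$ elsewhere. With $e^{-2\beta}=p/(1-p)$, the probability of $J$ is $\prod_e\big(e^{\beta J_e}/2\cosh\beta\big)$.

Multiplying the error by $\prod_{v:\sigma_v=-1}A_v$ replaces $J_{uv}$ by $J_{uv}\sigma_u\sigma_v$, and only $\pm\sigma$ give the same result. The stabilizer class $[J]$ therefore has probability

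$$
\pi_p[J]=\frac{\mathcal Z[J,\beta]}{2(2\cosh\beta)^{2N}},\qquad
\mathcal Z[J,\beta]=\sum_{\sigma}e^{\beta\sum_{\langle uv\rangle}J_{uv}\sigma_u\sigma_v}. \tag{6}
$$

The four logical $Z$ operators, labelled by $a\in\mathbb Z_2^2$, send $J$ to $J\eta_a$. Here $\eta_a$ reverses the bonds crossing a dual cycle of winding $a$, which inserts a domain wall, and $\eta_0=1$. The $X$ part is treated identically on the dual lattice, which is again an $L\times L$ torus.

Both probabilities in Eq. (5) factor into an $X$ part and a $Z$ part. Writing $\mathbb E$ for the average over $J$, we obtain

$$
\boxed{\;I_c=2\log2-\mathcal A(p_x)-\mathcal A(p_z),\qquad
\mathcal A(p)=\mathbb E\log\sum_a e^{-\Delta_a},\;} \tag{7}
$$

where $\Delta_a=\log\big(\mathcal Z[J,\beta]/\mathcal Z[J\eta_a,\beta]\big)$ is the free energy of the wall.

The quantity being averaged depends only on $[J]$. Lee labels the classes by a syndrome $m$ and a sector $a$, with representatives $s^{m,a}$ and probabilities $p^i_{m,a}=\pi_{p_i}[s^{m,a}]$. In that notation Eq. (7) is the formula of Ref. [5]:

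$$
I_c=2\log2+\sum_{i=x,z}\sum_{m,a}p^i_{m,a}\log\frac{\mathcal Z[s^{m,a},\beta_i]}{\sum_{a'}\mathcal Z[s^{m,a'},\beta_i]} . \tag{8}
$$

To take $L\to\infty$, let $w_a=e^{-\Delta_a}/\sum_be^{-\Delta_b}$. These are the conditional probabilities of the four classes that share the syndrome of $J$. Averaging first at fixed syndrome gives

$$
\mathcal A(p)=\mathbb E\Big[-\sum_a w_a\log w_a\Big]. \tag{9}
$$

The entropy in brackets is continuous on the probability simplex and lies in $[0,2\log2]$. It vanishes only at the vertices and is maximal only at the center. By bounded convergence in one direction and Markov's inequality in the other, we get two equivalences.

**(1)** $\mathcal A(p)\to0$ if and only if one sector dominates in most samples, that is, $\max_aw_a\to1$ in probability.

**(2)** $\mathcal A(p)\to2\log2$ if and only if walls are free in most samples, that is, every $\Delta_a\to0$ in probability.

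From now on all rates lie in $(0,\tfrac12]$. Below the critical point, Ref. [5] assumes the condition in (1), in the stronger form of a free-energy gap linear in $L$. Above it, Ref. [5] assumes the condition in (2). Under these assumptions, and away from the critical point, $I_c$ tends to $2\log2$, $0$ or $-2\log2$ according as neither, one or both of $p_x,p_z$ exceed it. This completes the proof of Lee's result.

***Relative Entropy.***— The condition in (1) concerns the whole distribution of the wall free energy. We now deduce it from the mean

$$
K_a(p)=\mathbb E\,\Delta_a=\sum_{c}\pi_p(c)\log\frac{\pi_p(c)}{\pi_p(c\eta_a)}, \tag{10}
$$

where $c$ runs over classes. This is the relative entropy denoted $\langle\Delta F_a\rangle$ in Ref. [5]. Note that $K_0=0$.

We use the following form of reverse hypercontractivity.

**Lemma.** Let $0<\kappa<1$. Let $(U_j,V_j)$, $j=1,\dots,n$, be independent pairs of finite-valued random variables with $\Pr(U_j=u,V_j=v)\ge\kappa\Pr(U_j=u)\Pr(V_j=v)$ for all $j,u,v$. Then every positive function $f$ satisfies

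$$
\mathbb E\log\mathbb E[f(U)\mid V]\ \ge\ \frac1\kappa\log\mathbb E\big[f(U)^\kappa\big]. \tag{11}
$$

Fix $0<p<q\le\frac12$ and put $\kappa=q-p$. Draw $J$ at rate $p$, then reverse each bond independently with probability $r=(q-p)/(1-2p)$. The result $J'$ is a sample at rate $q$. Since $\kappa\le r\le\frac12$, every single-bond transition has probability at least $\kappa$, so the Lemma applies to $(J,J')$.

Take $f(J)=e^{-\Delta_a}=\pi_p[J\eta_a]/\pi_p[J]$. The classes form a group in which every element is its own inverse, and $\pi_q$ is the convolution of $\pi_p$ and $\pi_r$. Hence

$$
\mathbb E\big[f(J)\mid[J']=c\big]=\frac1{\pi_q(c)}\sum_d\pi_p(d\eta_a)\,\pi_r(cd)=\frac{\pi_q(c\eta_a)}{\pi_q(c)} .
$$

Take logarithms and average. Jensen's inequality and then the Lemma give

$$
-K_a(q)=\mathbb E\log\mathbb E\big[f\mid[J']\big]\ \ge\ \mathbb E\log\mathbb E[f\mid J']\ \ge\ \frac1\kappa\log\mathbb E\,e^{-\kappa\Delta_a}. \tag{12}
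$$

By Markov's inequality, the fraction of samples at rate $p$ with $\Delta_a\le K_a(q)/2$ is at most $e^{-\kappa K_a(q)/2}$. This is the control on atypical samples for which Ref. [5] relies on numerics.

***Free energy criterion.***— For every $L$, every $0<p<q\le\frac12$ and $\kappa=q-p$,

$$
\boxed{\;\log\sum_ae^{-K_a(p)}\ \le\ \mathcal A(p)\ \le\ \frac1\kappa\log\sum_ae^{-\kappa K_a(q)} .\;} \tag{13}
$$

The lower bound is Jensen's inequality for the convex function $\log\sum_ae^{-\Delta_a}$. For the upper bound, $(\sum_ax_a)^\kappa\le\sum_ax_a^\kappa$ and concavity of the logarithm give $\kappa\mathcal A(p)\le\log\sum_a\mathbb E\,e^{-\kappa\Delta_a}$. Now apply Eq. (12).

Define the critical point of the RBIM on the Nishimori line by its mean domain-wall free energies:

$$
p_c=\sup\big\{q\le\tfrac12:\ K_a(q)\to\infty\text{ as }L\to\infty\text{ for every }a\ne0\big\}. \tag{14}
$$

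The same observable, in other geometries, is used to locate the transition numerically near $0.109$ [15, 16]. Equation (13) has two consequences.

**(1)** Let $p<p_c$. Choose $q>p$ in the set in Eq. (14). The upper bound gives $\mathcal A(p)\to0$. If moreover $K_a(q)\ge\tau L$ for some $\tau>0$ and all $a\neq0$, then $\mathcal A(p)\le3\kappa^{-1}e^{-\kappa\tau L}$.

**(2)** Let $p>p_c$. Some $K_a(p)$ with $a\ne0$ stays bounded along a sequence of sizes, so the lower bound gives $\limsup_L\mathcal A(p)>0$. If moreover every $K_a(p)\to0$, then $\mathcal A(p)\to2\log2$.

Thus, with no assumption on the RBIM, $I_c\to2\log2$ when $p_x,p_z<p_c$, and this fails when either rate exceeds $p_c$. Lee cautions that a diverging mean free energy need not ensure decodability at the same error rate. Equation (13) shows that it does ensure $\mathcal A\to0$ at every smaller rate, so the two criteria give the same threshold.

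***Conclusion.***— The formula for $I_c$ follows from the eigenvector identity (4), and its plateaus follow from Eq. (9) under the assumptions of Ref. [5]. Equation (13) identifies the threshold with the domain-wall critical point without those assumptions. The formula and the inequality extend to other stabilizer codes and to correlated $X$ and $Z$ errors, under the conditions stated in the Supplementary Material.

Two properties of the RBIM itself are proved neither here nor in Ref. [5]. One is that the wall cost vanishes at *every* $p>p_c$. The other is that the spontaneous magnetization disappears at the same point. A proof of the first will probably have to use features special to Ising spins, since numerics for qudit toric codes of dimension above four show an intermediate phase [17].

---

---

## Supplementary Material

### I. Reverse hypercontractivity

The Lemma is essentially the geometric-mean case of Corollary 1.11 of Ref. [13]. Here is a direct proof.

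*A scalar inequality.* For $t>0$, put $s=\kappa+(1-\kappa)t$. We claim that

$$
\log s\ \ge\ \frac{t^\kappa-1}{\kappa}-\kappa(t-1). \tag{S1}
$$

The left side minus the right side vanishes at $t=1$ and has derivative $D=(1-\kappa)/s+\kappa-t^{\kappa-1}$. The weighted AM–GM inequality settles its sign. For $t\ge1$ we have $s\le t$, so $D\ge(1-\kappa)t^{-1}+\kappa-t^{\kappa-1}\ge0$. For $t\le1$ we have $t^{1-\kappa}\le s\le1$, so $D\le1/s-t^{\kappa-1}\le0$. This proves Eq. (S1).

*One pair.* Rescaling $f$ shifts both sides of Eq. (11) equally, so assume $\mathbb Ef=1$. By hypothesis,

$$
\Pr(u\mid v)=\kappa\Pr(u)+(1-\kappa)T(u\mid v),
$$

where each $T(\cdot\mid v)$ is a probability distribution and $\sum_v\Pr(v)T(u\mid v)=\Pr(u)$. Thus $\mathbb E[f\mid V=v]$ is the $T(\cdot\mid v)$-average of $\kappa+(1-\kappa)f$. Jensen's inequality, Eq. (S1) and $x-1\ge\log x$ give

$$
\mathbb E\log\mathbb E[f\mid V]\ \ge\ \mathbb E\log\big(\kappa+(1-\kappa)f\big)\ \ge\ \frac{\mathbb E[f^\kappa]-1}{\kappa}\ \ge\ \frac1\kappa\log\mathbb E[f^\kappa].
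$$

*Induction on $n$.* Write $U=(U_1,U')$ and $V=(V_1,V')$, and set $g(u_1,v')=\mathbb E[f(u_1,U')\mid V'=v']$. Then

$$
\begin{aligned}
\kappa\,\mathbb E\log\mathbb E[f\mid V]
&\ge\mathbb E_{V'}\log\mathbb E_{U_1}\big[g^\kappa\big]\\
&\ge\log\mathbb E_{U_1}\exp\big(\kappa\,\mathbb E_{V'}\log g\big)\\
&\ge\log\mathbb E_{U_1}\mathbb E_{U'}\big[f^\kappa\big].
\end{aligned}
$$

The first step is the one-pair case at fixed $V'$. The second is convexity of $h\mapsto\log\mathbb E_{U_1}e^{h}$. The third is the induction hypothesis at fixed $U_1$. ∎

### II. Correlated errors and other codes

*The formula.* Equations (3)–(5) use nothing about the lattice or about $P$. For any stabilizer code with $k$ logical qubits and any Pauli channel, they hold with $4$ replaced by $2^k$. When $P$ has full support, the result reads

$$
I_c=k\log2-\mathcal A,\qquad
\mathcal A=\mathbb E\log\sum_{a\in\mathcal N/\mathcal S}e^{-\Delta_a},\qquad
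\Delta_a=\log\frac{P(E\mathcal S)}{P(Ea\mathcal S)} . \tag{S2}
$$

This contains the correlated formula of Ref. [5]. If the toric-code qubits fail independently and identically, the log-probability of the error on edge $e$ is a function of two signs. It is therefore a linear combination of $1$, $J^x_e$, $J^z_e$ and $J^x_eJ^z_e$. Summing over $\mathcal S$ as in Eq. (6) gives two Ising models with a four-spin coupling.

*The threshold.* Let $P$ be a product distribution of full support. Let $P'$ arise from $P$ by further independent errors, in which each of the four Pauli operators has probability at least $\kappa$ on each qubit. The proofs of Eqs. (12) and (13) apply unchanged to the group of cosets of $\mathcal S$, with $P$ and $P'$ in place of the rates $p$ and $q$.

For example, take depolarizing noise with rates $0<p<q\le\frac34$. The added noise is depolarizing with rate $(q-p)/(1-4p/3)\in[q-p,\frac34]$, so $\kappa=(q-p)/3$ is admissible. For a Calderbank–Shor–Steane code under independent bit and phase flips, the argument of the main text applies to each error type, with $\kappa=q-p$.

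In both cases, if $k$ is bounded along the code family, the sums in Eq. (13) have boundedly many terms. The threshold of the coherent information then equals the supremum of the rates at which $\min_{a\ne0}K_a\to\infty$. For such families, this gives the equality of thresholds left open in Refs. [7, 10].
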